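\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Distributed end-effector formation control of under-actuated manipulators with nonzero angular momentum by a common vibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies end-effector formation control for frictionless manipulators in a horizontal plane whose first joint is passive and whose angular momentum need not vanish. We show that one such manipulator with two links can make a formation unattainable for every controller, whereas any number of them with three links can attain the shape exactly. The controller adds to the distance-based gradient law a common periodic translation of small amplitude $\eps$, with an explicit waveform that is the same for all manipulators. This vibration keeps every manipulator away from its dynamic singularities for all time. It requires a nonsingular initial posture, a known bound on momenta and reference speeds, and that each end-effector avoid certain circles about its base. These circles are finite in number under one inequality on the mechanical parameters. For infinitesimally rigid shapes, convergence is local and exponential; under the same inequality it holds from every initial state after an open-loop maneuver. Joint and end-effector speeds are $O(\eps^{-1})$ and $O(\eps^{-1/2})$, uniformly in the number of manipulators from a compact family. In an outer annulus of the workspace, no controller improves either rate, even for one three-link manipulator.
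\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} formation control lets a group of manipulators hold its end-effectors in a prescribed shape by means of relative measurements between neighbors. Wu et al.\ \cite{wu} solve this problem for fully-actuated manipulators. Peng et al.\ \cite{peng} ask whether a shape can still be made attractive when some agents are underactuated, as happens after an actuator fault. They consider the two-link passive-active (PA) manipulator, and their design uses the fact that it is holonomic if it starts at rest \cite{oriolo}. In \cite{peng2}, the same authors list the zero initial velocity as the first limitation of this approach. They remove it by changing the hardware, namely by putting a spring in each joint.

A motor, however, need not fail at rest. If the first motor fails during a motion, the manipulator keeps an angular momentum about its base which the other motors cannot remove, and it must move forever. With a third link, one may hope to hide this motion in the redundancy. The obstacle is familiar from free-floating space robots. The end-effector is controlled through a generalized Jacobian \cite{umetani}, which loses rank at the so-called dynamic singularities \cite{papa}, and the momentum can drive the robot into them. Nanos and Papadopoulos \cite{nanos} identify the parts of the workspace where the end-effector can nevertheless remain fixed, and singularity-robust tracking laws are developed in \cite{rousso}. Small loops can also be used to steer the unactuated coordinate \cite{vafa,nakamura}. Such loops are planned for a given robot in a given state, and different loops at different agents would destroy a formation.

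In this paper, we show that all agents can use \emph{the same} loop, which leaves the shape untouched. The loop makes three clockwise turns on a circle of radius $3\eps/5$ and one counterclockwise turn on the concentric circle of radius $\eps$. We apply it to three-link passive-active-active (PAA) manipulators.

Firstly, we prove that this open-loop vibration erects a barrier on both sides of every nondegenerate dynamic singularity. The waveform does not depend on the inertia, the posture or the momentum. Only its amplitude and period are tuned, from a compact parameter range and a bound on momenta and speeds. The singularities are nondegenerate except on certain circles about the base, which are finite in number under an explicit inequality. Away from these circles, and from nonsingular initial postures, any number of PAA manipulators then reproduce \emph{exactly} the formation errors of free double integrators (Theorem~\ref{th:main}). This gives local exponential convergence to an infinitesimally rigid shape, and convergence from every initial state after a preliminary maneuver (Theorem~\ref{th:conv}).

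Secondly, we show that the third link and the vibration are both needed, and that the cost is optimal. A PA manipulator with nonzero momentum cannot keep its end-effector in a small disc that avoids its base. If the bases are far enough apart, it prevents the formation under every controller (Theorem~\ref{th:two}). In an outer annulus of its workspace, a PAA manipulator with momentum $\mu$ needs joint speeds of order $|\mu|/\eps$ to keep its end-effector within $\eps$ of a point. Off the exceptional circles it also needs end-effector speeds of order $|\mu|/\sqrt\eps$ (Theorem~\ref{th:lower}). Our controller attains both powers of $\eps$ for the whole group at once.

Stabilization by open-loop oscillation goes back to vibrational control \cite{meerkov}, and steering many systems by one input is the subject of ensemble control \cite{abs}. The rate $1/\eps$ is the usual one for motion in the direction of a first Lie bracket \cite{jean}. Our main estimate is a first-order perturbation calculation of Poincar\'e--Pontryagin type, made in a boundary layer at the singularity. To our knowledge, the resulting universal barrier is new.

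Section~\ref{sec:pre} describes the manipulators and the problem. Section~\ref{sec:main} gives the controller and its analysis, and Section~\ref{sec:lim} the limitations that apply to all controllers. Section~\ref{sec:ex} works out the layout of \cite{peng}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

We consider $N>1$ manipulators with fixed bases in a horizontal plane. The joints are frictionless and rotate without limit, and collisions are ignored.

\emph{Notation:} The Euclidean norm is $|\cdot|$, and $a^\perp:=(-a_2,a_1)$ for $a\in\mathbb R^2$. The derivative of a function $f$ along a vector field $Z$ is $Zf$. The index $i$ of a manipulator is dropped when only one is concerned.

\subsection{Manipulator Dynamics and Kinematics}

Link $j$ has length $L_j>0$, mass $m_j>0$ and central moment of inertia $I_j>0$. Its center of mass lies on the link at distance $l_j\in(0,L_j]$ from joint $j$. We collect these parameters in $\lambda$. The dynamics are
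\begin{equation}\label{eq:dyn}
M(q)\ddot q+C(q,\dot q)\dot q=Fu,
\end{equation}
where the columns of $F$ are the unit vectors of the actuated joints. A fully-actuated manipulator has two links, both joints being actuated. PA and PAA manipulators have two and three links, respectively, and only their first joint is passive.

In the absolute angles $\theta_j:=q_1+\dots+q_j$, the end-effector position is
\[
x=x_0+h(\theta),\qquad h(\theta):=\sum_jL_j(\cos\theta_j,\sin\theta_j),
\]
where $x_0$ is the base. We write $J:=\partial h/\partial q$. With $R:=\sum_jL_j$, the open workspace is the annulus
\begin{equation}\label{eq:work}
\max\{0,\,2\max_jL_j-R\}<|x-x_0|<R.
\end{equation}
The kinetic energy is $\frac12\sum_{j,k}H_{jk}\cos(\theta_j-\theta_k)\dot\theta_j\dot\theta_k$, where $H$ is symmetric and
\begin{align*}
H_{jj}&=I_j+m_jl_j^2+L_j^2\textstyle\sum_{n>j}m_n,\\
H_{jk}&=L_j\big(m_kl_k+L_k\textstyle\sum_{n>k}m_n\big),\qquad j<k.
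\end{align*}
If the first joint is passive, the angular momentum
\begin{equation}\label{eq:mom}
\mu:=(M\dot q)_1=A\cdot\dot\theta,\qquad A_j:=\sum_kH_{jk}\cos(\theta_j-\theta_k),
\end{equation}
is constant under every input. We identify the vector $A$ with the one-form $A\cdot\dd\theta$.

\subsection{Properties of the Underactuated PAA Manipulator}

For a PAA manipulator, define the augmented Jacobian $\Gamma$ by
\begin{equation}\label{eq:Gamma}
\Gamma\dot\theta=\begin{bmatrix}\dot x\\ \mu\end{bmatrix},\qquad
\Gamma:=\begin{bmatrix}\partial h/\partial\theta\\ A^{\mathrm T}\end{bmatrix},\qquad \Delta:=\det\Gamma.
\end{equation}
A posture with $\Delta=0$ is a \emph{dynamic singularity}. Put
\[
S:=\big(\sin q_3,\,-\sin(q_2+q_3),\,\sin q_2\big).
\]
The cross product of the two rows of $\partial h/\partial\theta$ is
\[
Z:=(L_2L_3S_1,\;L_3L_1S_2,\;L_1L_2S_3).
\]
This vector field generates the self-motions, that is, $Zh=0$. Equivalently,
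\begin{equation}\label{eq:tri}
\textstyle\sum_jS_j(\cos\theta_j,\sin\theta_j)=0.
\end{equation}
We have $\Delta=A\cdot Z$. We also need $\kappa:=A\cdot\operatorname{curl}A$, which is the coefficient of $A\wedge\dd A$ and measures the nonintegrability of \eqref{eq:mom}.

\begin{definition}\label{def:adm}
Let $r$ be a radius in the range \eqref{eq:work}. For a PAA manipulator, the pair $(\lambda,r)$ is \emph{admissible} if
\[
Z\Delta\neq0\quad\text{and}\quad\kappa\neq0
\]
at every posture with $|h|=r$ and $\Delta=0$. For a fully-actuated manipulator, every such pair is admissible.
\end{definition}

Admissibility is an open condition, since the set of postures is compact. It does not exclude dynamic singularities; it only asks them to be nondegenerate.

To make it explicit, let $G_{jk}:=H_{jk}/(L_jL_k)$. Then $G_{12}=m_3+m_2l_2/L_2$ and $G_{13}=G_{23}=m_3l_3/L_3$. Put
\[
g:=G_{12}-G_{13}>0,\qquad p_j:=L_j(G_{jj}-G_{12}),\quad j=1,2.
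\]
In $\Delta=L_1L_2L_3\sum_{j,k}S_jG_{jk}L_k\cos(\theta_j-\theta_k)$, identity \eqref{eq:tri} allows us to subtract $G_{13}$ from every $G_{jk}$. With $c:=\cos q_2$, this gives
\begin{equation}\label{eq:Delta}
\Delta=L_1L_2L_3\,D\cdot S,\qquad
D:=\begin{bmatrix}p_1+gL_1+gL_2c\\ p_2+gL_2+gL_1c\\ L_3(G_{33}-G_{13})\end{bmatrix}.
\end{equation}
Next, $\operatorname{curl}A=2(H_{23}S_1,H_{13}S_2,H_{12}S_3)$. The addition formula for the sine shows that the coefficient of $S_1$ in $\kappa$ is $2(H_{11}H_{23}-H_{12}H_{13})$, and cyclically. Thus
\begin{equation}\label{eq:kappa}
\kappa=2L_1L_2L_3\,k\cdot S,\qquad
k:=\begin{bmatrix}G_{13}p_1\\ G_{13}p_2\\ L_3(G_{33}G_{12}-G_{13}^2)\end{bmatrix}.
\end{equation}
Here $k_3>0$, because $G_{12}>m_3$ and $m_3G_{33}>G_{13}^2$.

\begin{assumption}\label{as:par}
Every PAA manipulator satisfies $|p_1|\neq|p_2|$.
\end{assumption}

For uniform rods, $p_1=L_1(m_1/3+m_2/2)$ and $p_2=-L_2m_2/6$. The assumption then holds for all masses if $L_2\le3L_1$.

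\begin{lemma}\label{lem:finite}
Under Assumption~\ref{as:par}, all but finitely many radii in the range \eqref{eq:work} are admissible.
\end{lemma}

\begin{IEEEproof}
The functions $|h|$, $\Delta$, $Z\Delta$ and $\kappa$ depend only on $(q_2,q_3)$, so we work on this two-torus. We discard the four points where $S=0$.

Suppose that $\Delta=\kappa=0$. Then $W:=D\times k$ is a multiple of $S$. By \eqref{eq:tri}, $S_3^2=S_1^2+S_2^2+2cS_1S_2$, and therefore
\[
W_1^2+W_2^2+2cW_1W_2-W_3^2=0.
\]
This is a cubic equation in $c$ with leading coefficient $-2g^2L_1L_2k_3^2\ne0$, so $q_2$ takes finitely many values. For each of them, $k\cdot S$ is a nonzero trigonometric polynomial in $q_3$. Indeed, its constant term is $k_3\sin q_2$, and for $\sin q_2=0$ it equals $G_{13}(p_1\mp p_2)\sin q_3$. Hence $\Delta$ and $\kappa$ have finitely many common zeros.

Next suppose that $\Delta=0$ and $\dd\Delta=0$. We have
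\[
D\cdot S=(D_1-cD_2)\sin q_3-D_2\sin q_2\cos q_3+D_3\sin q_2.
\]
A double zero in $q_3$ requires $D_1^2+D_2^2-2cD_1D_2=D_3^2(1-c^2)$, which is again a cubic equation in $c$. For each of the resulting values of $q_2$, either $\Delta$ or $\partial\Delta/\partial q_2$ is a nonzero trigonometric polynomial in $q_3$. Indeed, if $\sin q_2=0$, then $D_1-cD_2=p_1\mp p_2\neq0$. Otherwise, the coefficient $D_2\sin q_2$ has at most a simple zero. So there are finitely many such points.

The rest of $\{\Delta=0\}$ is a smooth semialgebraic curve. Where $S\ne0$ and $h\neq0$, the projection of $Z$ to the two-torus is nonzero, since a rotation of the whole arm moves the end-effector. As $Z|h|^2=0$, a point of the curve with $Z\Delta=0$ is then a critical point of $|h|^2$ on the curve. A smooth semialgebraic function has finitely many critical values \cite{bcr}.
\end{IEEEproof}

\subsection{Formation Graph and Control Problem}

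Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$, and let $x^*\in\mathbb R^{2N}$ be a reference position with each $x_i^*$ in the open workspace of manipulator $i$. For the $k$-th edge $(i,j)$, put $z_k:=x_i-x_j$ and $e_k:=|z_k|^2-|x_i^*-x_j^*|^2$. As in \cite{wu,peng}, let
\[
V(x):=\tfrac12\sum_ke_k^2,\qquad \hat e_i:=\frac{\partial V}{\partial x_i}.
\]
The vector $\hat e_i$ depends only on the $z_k$ of the edges at $i$. Let $\mathcal S$ be the set of images of $x^*$ under rotations and translations of the plane. The framework $(\mathcal G,x^*)$ is \emph{infinitesimally rigid} if $\partial e/\partial x$ has rank $2N-3$ at $x^*$.

When $\mu_i\neq0$, the requirement $\dot q_i\to0$ of \cite{peng} contradicts \eqref{eq:mom}. We replace it by boundedness and by a tolerance on the position of the formation. No tolerance is allowed on its shape.

\begin{problem}\label{prob}
Given an infinitesimally rigid framework $(\mathcal G,x^*)$ and $\eps>0$, find inputs $u_i$ that depend only on $t$, $q_i$, $\dot q_i$ and the $z_k$ of the edges at $i$, such that
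\begin{enumerate}
\item all joint velocities and torques are bounded;
\item the distance from $x(t)$ to $\mathcal S$ tends to zero;
\item for some $x^\infty\in\mathcal S$, $\limsup_{t\to\infty}|x_i(t)-x_i^\infty|\le\eps$ for all $i$.
\end{enumerate}
\end{problem}

\section{Proposed Distributed Formation Controller}\label{sec:main}

In this section, the group consists of fully-actuated and PAA manipulators in any proportion. All of them may be underactuated.

\subsection{The Common Vibration}

Fix a smooth $1$-periodic curve $\gamma:\mathbb R\to\mathbb R^2$, with $\gamma(0)=\dot\gamma(0)=0$, that does the following in one period:
\begin{enumerate}
\item it moves straight from the origin to $(3/5,0)$;
\item it makes three clockwise turns about the origin at radius $3/5$;
\item it moves straight to $(1,0)$ and makes one counterclockwise turn on the unit circle;
\item it returns straight to the origin.
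\end{enumerate}
Smoothness is obtained by stopping at the corners. The vibration is
\begin{equation}\label{eq:w}
w(t):=\eps\gamma(t/T),\qquad T:=\beta\eps^{3/2}/\nu,
\end{equation}
where $\nu>0$ will bound the momenta and the reference speeds, and $\beta>0$ is a constant chosen below. The two circles are there to produce the following change of sign.

\begin{lemma}\label{lem:P}
For $E\ge1$ and a unit vector $n$, the integral
\[
P(E):=\oint\sqrt{E+n\cdot\gamma}\;\,n^\perp\cdot\dd\gamma
\]
does not depend on $n$. Moreover, $P(2)<0$, and $P(E_+)>0$ for some $E_+\in(1,2)$.
\end{lemma}

\begin{IEEEproof}
The straight pieces cancel. A counterclockwise circle of radius $a$ contributes
\[
\int_0^{2\pi}\sqrt{E+a\cos\tau}\;a\cos\tau\,\dd\tau=\frac{\pi a^2}{2\sqrt E}\,f(a/E).
\]
By the binomial series, $f(z)=1+\frac3{32}z^2+\cdots$ is even with nonnegative coefficients. Direct integration gives $f(1)=8\sqrt2/(3\pi)=:1+d$, where $1/6<d<1/4$. Hence $1\le f(z)\le1+dz^2$ on $[0,1]$, and
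\[
P(E)=\frac{\pi}{2\sqrt E}\Big[f\Big(\frac1E\Big)-\frac{27}{25}f\Big(\frac3{5E}\Big)\Big].
\]
At $E=2$, the bracket is at most $\frac{17}{16}-\frac{27}{25}<0$. At $E=1$, it is at least $\frac{382}{625}d-\frac2{25}>0$. Continuity gives $E_+$.
\end{IEEEproof}

The next proposition is the key step of the paper.

\begin{proposition}\label{prop}
Let $\mathcal K$ be a compact set of admissible pairs of PAA manipulators. There exist $\eps_0,\beta,c_0,c_1>0$, depending only on $\mathcal K$, with the following property for all $\nu>0$ and $\eps\in(0,\eps_0]$. Consider a motion of a PAA manipulator on an interval $[0,t_*)$ such that $x=y+w$ and
\begin{equation}\label{eq:hyp}
(\lambda,|y(t)-x_0|)\in\mathcal K,\qquad|\dot y(t)|\le\nu,\qquad|\mu|\le\nu.
\end{equation}
If $\Delta^2\ge c_0\eps$ at $t=0$, then $\Delta^2\ge c_1\eps$ on $[0,t_*)$.
\end{proposition}

\begin{IEEEproof}
We take $\eps,\beta\le1$, so that $\nu T\le\eps$. All implied constants depend only on $\mathcal K$ and the fixed curve $\gamma$.

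\emph{Step 1: the boundary layer.} Let $Y_1,Y_2,Z$ be the columns of the adjugate of $\Gamma$. Then $\Delta\dot\theta=[Y_1\;Y_2]\dot x+Z\,(A\cdot\dot\theta)$ for every velocity. With $s:=\Delta$ and $b:=(Y_1\Delta,Y_2\Delta)$, this gives the identity of one-forms
\begin{equation}\label{eq:form}
s\,\dd s=b\cdot\dd x+(Z\Delta)\,A.
\end{equation}
The functions $b$ and $Z\Delta$ are smooth in $(\lambda,\theta)$ everywhere. Along the motion,
\begin{equation}\label{eq:s}
\dd(s^2/2)=\eps\,b\cdot\dd\gamma+O(\nu)\,\dd t.
\end{equation}
Hence $s^2$ varies by at most $C_1\eps$ during one period, for some constant $C_1$. Let $\bar b\geq1$ bound $|b|$ for all postures and all parameters occurring in $\mathcal K$, and set
\[
c_0:=C_1+4\bar b.
\]
We say that a sampling time $t_k:=kT$ is \emph{in the layer} if $s(t_k)^2<c_0\eps$. If $t_k$ is not in the layer, then $s^2\ge4\bar b\eps$ during the following period.

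Let $\Sigma$ be the compact set of all $(\lambda,\theta)$ with $(\lambda,|h|)\in\mathcal K$ and $\Delta=0$. On $\Sigma$ we have $Z\Delta\ne0$. In particular $Z\neq0$, so $h$ is a submersion there and $(x,s)$ are local coordinates, with $\partial_s=Z/(Z\Delta)$. Put
\[
\chi:=\det(b,\partial_sb).
\]
By \eqref{eq:form}, at $s=0$,
\[
(Z\Delta)^2\,A\wedge\dd A=\chi\;\dd x_X\wedge\dd s\wedge\dd x_Y,
\]
where $x=(x_X,x_Y)$. Since $\kappa\ne0$ on $\Sigma$, we obtain $\chi\neq0$, and so $b\neq0$, on $\Sigma$.

By compactness, $|Z\Delta|$, $|b|$ and $|\chi|$ have positive lower bounds on a neighborhood $U$ of $\Sigma$. Moreover, every point of a smaller neighborhood is the center of an $(x,s)$-box of fixed size in $U$, on which $b$ has uniformly bounded derivatives up to order two. At sampling times $x=y$. Thus, for small $\eps$, the posture at any sampling time in the layer belongs to the smaller neighborhood. (If $\Sigma$ is empty, the layer is empty and we are done.) During the next period, $x$ moves by at most $2\eps$ and $s=O(\sqrt\eps)$, so the motion stays in the box.

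\emph{Step 2: one period in the layer.} By Lemma~\ref{lem:P}, fix $\delta\in(0,E_+-1)$ such that $P>0$ on $[E_+-\delta,E_+]$ and $P<0$ on $[2-\delta,2]$. Denote values at $t_k$ by the subscript $k$, and define the level
\[
E_k:=\frac{s_k^2}{2\eps|b_k|}.
\]
In the layer, $E_k=O(1)$. Suppose that $t_k$ is in the layer and $E_k\ge E_+-\delta$. Put $n:=b_k/|b_k|$ and $\varsigma:=\operatorname{sign}s_k$. During the next period,
\begin{equation}\label{eq:taylor}
b=b_k+(s-s_k)(\partial_sb)_k+O(\eps).
\end{equation}
In particular $b=b_k+O(\sqrt\eps)$, and \eqref{eq:s} integrates to
\begin{equation}\label{eq:lead}
s^2=2\eps|b_k|\big(E_k+n\cdot\gamma+O(\sqrt\eps)\big).
\end{equation}
Since $E_k+n\cdot\gamma\ge E_+-\delta-1>0$, the function $s$ does not vanish when $\eps$ is small, and
\begin{equation}\label{eq:root}
s=\varsigma\sqrt{2\eps|b_k|(E_k+n\cdot\gamma)}+O(\eps).
\end{equation}

Insert \eqref{eq:taylor} and \eqref{eq:root} into \eqref{eq:s}, and integrate over the whole period. The constant terms contribute nothing, since $\gamma$ is closed. Neither does the component of $(\partial_sb)_k$ along $n$, since $\sqrt{E_k+n\cdot\gamma}\;n\cdot\dd\gamma$ is exact. The component along $n^\perp$ is $\chi_k/|b_k|$. Therefore
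\[
\frac{s_{k+1}^2-s_k^2}{2}=\varsigma\,\eps^{3/2}\chi_k\sqrt{\frac2{|b_k|}}\;P(E_k)+O(\eps^2+\nu T).
\]
By \eqref{eq:root}, $s_{k+1}=s_k+O(\eps)$, and so $|b_{k+1}|=|b_k|+O(\eps)$. With $\nu T=\beta\eps^{3/2}$ we conclude that
\begin{equation}\label{eq:map}
E_{k+1}-E_k=\sqrt\eps\,\Big[\frac{\sqrt2\,\varsigma\chi_k}{|b_k|^{3/2}}P(E_k)+O(\beta+\sqrt\eps)\Big].
\end{equation}
Now choose $\beta$ and $\eps_0$ so small that two things hold. First, $|E_{k+1}-E_k|\le\delta$. Second, the increment has the sign of $\varsigma\chi_kP(E_k)$ whenever $E_k$ lies in $[E_+-\delta,E_+]$ or in $[2-\delta,2]$.

\emph{Step 3: the barrier.} The initial time is not in the layer. Consider a maximal run of consecutive sampling times in the layer. Its first time $t_k$ follows one outside the layer, so $s_k^2\ge4\bar b\eps$ and $E_k\ge2$. Put $\hat E:=E_+$ if $s_k\chi_k>0$, and $\hat E:=2$ otherwise.

We claim that throughout the run the level is at least $\hat E-\delta$ and $s\chi$ keeps its sign. Assume this at some time of the run. Step 2 applies, so neither $s$ nor $\chi$ vanishes during the next period, and the sign is kept. If the level is in $[\hat E-\delta,\hat E]$, it increases, by \eqref{eq:map} and the choice of $\hat E$. If it exceeds $\hat E$, it drops by at most $\delta$. The claim follows by induction.

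Thus \eqref{eq:lead} holds in every period that starts in the layer, and gives $s^2\ge\eps(E_+-\delta-1)\inf_U|b|$ for small $\eps$. In all other periods $s^2\ge4\bar b\eps$. The same estimates hold on a final incomplete period.
\end{IEEEproof}

\begin{remark}
For a single circle, $P$ has one sign. The leading term in \eqref{eq:map} then repels from the singularity on one side and attracts on the other. With two circles there is a barrier on each side, one at level $E_+$ and one at level $2$. No agent needs to know which of them protects it.
\end{remark}

\begin{remark}
The proof uses only the smoothness of $h$ and $A$ on a compact three-dimensional configuration space, together with the conditions of Definition~\ref{def:adm}. It therefore also applies to the planar free-floating two-link robot of \cite{papa,nanos}, wherever these conditions hold.
\end{remark}

\subsection{Controller and Stability Analysis}

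For a PAA manipulator, the matrix obtained by appending the first row of $M$ to $J$ has determinant $\Delta$. Multiplying it by $M^{-1}$ shows that $\det(JM^{-1}F)=\Delta/\det M$. Hence, for $\Delta_i\ne0$ (for $\det J_i\neq0$ in the fully-actuated case), we can use
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=(J_iM_i^{-1}F_i)^{-1}\big(v_i-\dot J_i\dot q_i+J_iM_i^{-1}C_i\dot q_i\big),\\
v_i&=\ddot w-K_D(J_i\dot q_i-\dot w)-K_P\hat e_i,
\end{aligned}
\end{equation}
with gains $K_P,K_D>0$. Agent $i$ needs its own model and state and the relative positions of its neighbors. The agents also share a clock and an orientation of the axes, in order to generate $w$. We compare the closed loop with the free double integrators
\begin{equation}\label{eq:ref}
\ddot y_i=-K_D\dot y_i-K_P\frac{\partial V}{\partial y_i}(y),\quad y(0)=x(0),\ \ \dot y(0)=\dot x(0).
\end{equation}

\begin{theorem}\label{th:main}
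Let $\mathcal K$ be a compact set of admissible pairs. There exist $\eps_0,\beta,c_0,c_2>0$, depending only on $\mathcal K$, such that the following holds for every $N$, every graph, all gains, all $\nu>0$ and all $\eps\in(0,\eps_0]$. Suppose that
\begin{description}
\item[{\bf A1.}] the solution of \eqref{eq:ref} satisfies $(\lambda_i,|y_i(t)-x_{i0}|)\in\mathcal K$ and $|\dot y_i(t)|\le\nu$ for all $i$ and all $t\ge0$;
\item[{\bf A2.}] every PAA manipulator satisfies $|\mu_i|\le\nu$, and $\Delta_i^2\ge c_0\eps$ at $t=0$.
\end{description}
Then the solution of \eqref{eq:dyn}, \eqref{eq:ctrl} exists for all $t\ge0$, its torques are bounded, and
\begin{equation}\label{eq:exact}
x_i=y_i+w,\qquad|\dot x_i|\le\frac{c_2\nu}{\sqrt\eps},\qquad|\dot q_i|\le\frac{c_2\nu}{\eps}.
\end{equation}
In particular, all relative positions $z_k$ coincide at all times with those of \eqref{eq:ref}.
\end{theorem}

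\begin{IEEEproof}
Consider the maximal solution on which all matrices $J_iM_i^{-1}F_i$ are invertible. There $\ddot x_i=v_i$. Since $V$ is invariant under translations and $w(0)=\dot w(0)=0$, the functions $x_i-w$ solve \eqref{eq:ref}. Thus $x_i=y_i+w$, and $|\dot x_i|=O(\nu+\eps/T)=O(\nu/\sqrt\eps)$.

For a PAA manipulator, Proposition~\ref{prop} gives $\Delta_i^2\ge c_1\eps$. Then \eqref{eq:Gamma} gives $|\dot q_i|=O(\nu/\eps)$. For a fully-actuated manipulator and small $\eps_0$, the end-effector stays in a compact part of the open workspace, where $J_i^{-1}$ is bounded. The state therefore stays in a compact subset of the domain of \eqref{eq:ctrl}. So the solution is global and the torques are bounded.
\end{IEEEproof}

The path $y$ may be long, and it need not be close to the desired shape. The proof also works if \eqref{eq:ref} is replaced by another translation-invariant law, such as one that transports the formation, provided that {\bf A1} holds. We now apply the theorem to Problem~\ref{prob}.

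\begin{theorem}\label{th:conv}
Let $(\mathcal G,x^*)$ be infinitesimally rigid.
\begin{enumerate}
\item[(a)] Suppose that all pairs $(\lambda_i,|x_i^*-x_{i0}|)$ are admissible, and let $\nu>0$. There exist $\rho_0,K_0,\eps_0,\beta,c_0>0$ such that, for $K_D\ge K_0$, $0<K_P\le K_D$ and $\eps\in(0,\eps_0]$, the controller \eqref{eq:ctrl} solves Problem~\ref{prob} from every initial state that satisfies {\bf A2}, $|x(0)-x^*|\le\rho_0$ and $|\dot x_i(0)|\le\nu$ for all $i$. The convergence to $\mathcal S$ is exponential, and \eqref{eq:exact} holds.
\item[(b)] Suppose instead that Assumption~\ref{as:par} holds. For every initial state, there are open-loop maneuvers of the individual manipulators on $[0,2]$ after which \eqref{eq:ctrl}, with suitable constants, solves Problem~\ref{prob} for all small $\eps$.
\end{enumerate}
Part (b) also covers manipulators with more than three links and only the first joint passive. For these, all but two actuated joints are brought to zero and held there, and the hypotheses refer to the resulting PAA manipulator.
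\end{theorem}

\begin{IEEEproof}
(a) Local convergence of \eqref{eq:ref} is standard; see, e.g., \cite{oh}. We give the argument because we need large initial velocities and a bound on the speed.

By infinitesimal rigidity, the Hessian of $V$ is positive definite on the normal spaces of $\mathcal S$. So there is a ball of radius $\rho$ about $x^*$ on which $V$, $|\nabla V|^2$ and the squared distance to $\mathcal S$ are comparable. Shrink $\rho$ so that $|\nabla V|\le\nu$ on the ball, and so that its points give a compact set $\mathcal K$ of admissible pairs. Let $\Lambda$ be a Lipschitz constant of $\nabla V$ on the ball.

Put $\alpha:=K_P/K_D\le1$, $\xi:=\dot y/K_D$ and $\zeta:=y+\xi$. Then
\[
\dot\zeta=-\alpha\nabla V(y),\qquad\dot\xi=-K_D\xi-\alpha\nabla V(y).
\]
Consider $Q:=V(\zeta)+\frac12|\xi|^2$. While $y$ and $\zeta$ are in the ball, we have $|\nabla V(y)-\nabla V(\zeta)|\le\Lambda|\xi|$, and hence
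\[
\dot Q\le-\frac\alpha2|\nabla V(\zeta)|^2-\Big(K_D-\Lambda-\frac{(1+\Lambda)^2}2\Big)|\xi|^2.
\]
For large $K_0$, this gives $\dot Q\le-c'\alpha Q$ with $c'>0$ independent of the gains. Also $|\dot\zeta|=O(\alpha\sqrt Q)$. Thus $|\xi|$ and the length of the path of $\zeta$ are $O(\sqrt{Q(0)})$, uniformly in the gains.

Since $Q(0)=O(\rho_0^2+N\nu^2/K_0^2)$, both $y$ and $\zeta$ stay in the ball if $\rho_0$ is small and $K_0$ is large. Then $y$ converges exponentially to some $x^\infty\in\mathcal S$. Finally, $\ddot y_i=-K_D(\dot y_i+\alpha\,\partial V/\partial y_i)$ and $|\nabla V|\le\nu$ imply $|\dot y_i|\le\nu$. So {\bf A1} holds, and Theorem~\ref{th:main} gives the three requirements of Problem~\ref{prob}.

(b) By Lemma~\ref{lem:finite}, an arbitrarily small translation of $x^*$ makes all radii admissible. Each PAA manipulator has a posture $q^*$ with end-effector at $x_i^*$ and $\Delta\ne0$, because a singular posture can be moved along $Z$ and $Z\Delta\neq0$. It suffices to reach these postures at $t=2$. Part (a) then applies, with the clock restarted, $\nu$ large and $\eps$ small. Fully-actuated manipulators present no difficulty.

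For the others we use the known reorientation by periodic joint motions \cite{kolm}. The accelerations of the actuated joints can be assigned freely. On $[0,1]$, bring these joints to rest at their target values. From then on the manipulator moves as a PAA manipulator, with
\[
\dot q_1=\frac{\mu}{M_{11}}-\omega(\dot q_2,\dot q_3),\qquad\omega:=\frac{M_{12}\dd q_2+M_{13}\dd q_3}{M_{11}}.
\]
We have $A\wedge\dd A=M_{11}^2\,\dd q_1\wedge\dd\omega$, and $\kappa\not\equiv0$ because $k_3>0$. So there is a smooth loop in the $(q_2,q_3)$-plane, starting and ending at rest at $(q_2^*,q_3^*)$, along which $\oint\omega\neq0$.

Scale this loop about its base point by a factor $\tau\in[0,1]$, and traverse it $m$ times on $[1,2]$. The change of $q_1$ is continuous in $\tau$. It equals $-m\oint\omega$ over the scaled loop, plus a term bounded independently of $m$ and $\tau$. For large $m$ it therefore takes every value modulo $2\pi$, and we can arrange $q_1(2)=q_1^*$.
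\end{IEEEproof}

The maneuver in (b) requires each agent to be told a target posture. Only the second phase is a feedback on relative measurements.

\section{Limitations for All Controllers}\label{sec:lim}

The results of this section use only the conservation law \eqref{eq:mom}. They hold for centralized and open-loop inputs as well. We first show that two links do not suffice.

\begin{theorem}\label{th:two}
Let manipulator $i$ be a PA manipulator with $\mu_i\neq0$. Its end-effector cannot remain, for all large $t$, in a closed disc that avoids the base and at least one of the two boundary circles of the workspace. In particular, suppose that some manipulator $j$ of total length $R_j$ satisfies
\begin{equation}\label{eq:far}
|x_{i0}-x_{j0}|>R_j+|x_i^*-x_j^*|+|L_{i,1}-L_{i,2}|.
\end{equation}
Then no input makes the distance from $x(t)$ to $\mathcal S$ tend to zero.
\end{theorem}

\begin{IEEEproof}
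Suppose that the end-effector remains in such a disc, and regard the joint angles as real-valued. The angle $q_2$ avoids $0$ or $\pi$ modulo $2\pi$, so it is bounded. The polar angle of $x-x_0$ is also bounded, as the disc avoids the base. It differs from $q_1$ by a continuous argument of $L_1+L_2\mathrm e^{\mathrm iq_2}$, which is bounded. Hence $q_1$ is bounded, and so is
\[
\eta:=q_1+\int_0^{q_2}\frac{M_{12}(\tau)}{M_{11}(\tau)}\,\dd\tau.
\]
But $\dot\eta=\mu/M_{11}$ has a fixed sign and is bounded away from zero, a contradiction.

If $x(t)$ approaches $\mathcal S$, then $x_i$ eventually lies in every disc about $x_{j0}$ of radius larger than $R_j+|x_i^*-x_j^*|$. Under \eqref{eq:far}, one of these discs avoids both $x_{i0}$ and the inner boundary circle.
\end{IEEEproof}

We next show that the speeds in \eqref{eq:exact} have the best possible order in $\eps$.

\begin{theorem}\label{th:lower}
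Consider a PAA manipulator and a point $x^\infty$ such that $r:=|x^\infty-x_0|$ satisfies
\begin{equation}\label{eq:outer}
R-2\min_jL_j<r<R.
\end{equation}
There exist $c_3,\eps_1>0$ such that, for $\eps\in(0,\eps_1]$, every motion with $|x(t)-x^\infty|\le\eps$ for all large $t$ satisfies
\[
\limsup_{t\to\infty}|\dot q|\ge c_3|\mu|/\eps.
\]
If $(\lambda,r)$ is admissible, it also satisfies
\[
\limsup_{t\to\infty}|\dot x|\ge c_3|\mu|/\sqrt\eps.
\]
In particular, if $\mu\ne0$, the end-effector cannot converge to $x^\infty$ with bounded joint velocities.
\end{theorem}

\begin{IEEEproof}
Assume $\mu\neq0$. On the $(q_2,q_3)$-torus, the critical points of $|h|^2$ are the zeros of $h$ and the collinear postures. The stretched posture is a nondegenerate maximum, and all the others have $|h|\le R-2\min_jL_j$. By Morse theory, the postures with a given end-effector position in the annulus \eqref{eq:outer} form a circle.

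Reflection in the line through the base and the end-effector maps this circle to itself. It has no fixed point there, since a fixed posture would be collinear. It therefore preserves the orientation of the circle. It also changes $A$ into $-A$. Hence the integral of $A$ over the circle is zero.

Move the origin to $x^\infty$. The postures over a small closed disc about it form a product of the disc and a circle, with coordinates $(x,\phi)$. Integrating $A$ along the circles gives a single-valued function $\psi(x,\phi)$ with $A=\dd\psi+a\cdot\dd x$, for some smooth $a(x,\phi)\in\mathbb R^2$. For the bounded function $\Psi:=\psi+a\cdot x$, we have $A=\dd\Psi-x\cdot\dd a$. Thus, for large $t_0\le t$,
\begin{equation}\label{eq:Psi}
\Psi(t)-\Psi(t_0)=\mu(t-t_0)+\int_{t_0}^tx\cdot\dd a.
\end{equation}
The integral is $O(\eps\int_{t_0}^t|\dot q|\,\dd\tau)$. Letting $t\to\infty$ proves the first bound.

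Now let $(\lambda,r)$ be admissible. The derivative $\partial_\phi\psi$ is $\Delta$ times a nonvanishing function, so $\psi(0,\cdot)$ has finitely many critical points, all nondegenerate. Its oscillation on an arc of length $\sigma$ is therefore at least a constant times $\sigma^2$.

Suppose that eventually $|\dot x|\le\vartheta|\mu|/\sqrt\eps$, with $\vartheta\le1$. Consider a late time window of length $\eps/|\mu|$, starting at $t_0$. In it the end-effector travels a distance at most $\vartheta\sqrt\eps$. Let $\sigma$ be the length of the arc swept by $\phi$. Integration by parts gives, for $t$ in the window,
\begin{align}
\int_{t_0}^tx\cdot\dd a&=x(t)\cdot\big(a(t)-a(t_0)\big)-\int_{t_0}^t\big(a-a(t_0)\big)\cdot\dd x\nonumber\\
&=O\big((\sigma+\eps)(\eps+\vartheta\sqrt\eps)\big).\label{eq:parts}
\end{align}
Since $\Psi=\psi(0,\phi)+O(\eps)$, equations \eqref{eq:Psi} and \eqref{eq:parts} give $\sigma^2=O(\eps+\sigma\sqrt\eps)$. So $\sigma=O(\sqrt\eps)$, with a constant independent of $\vartheta$.

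The integral \eqref{eq:parts} is then $O(\eps^{3/2}+\vartheta\eps)$, which is at most $\eps/2$ in modulus for small $\vartheta$ and $\eps_1$. By \eqref{eq:Psi}, $\Psi$ changes by at least $\eps/2$ in the direction of $\mu$ over each window. This contradicts the boundedness of $\Psi$.
\end{IEEEproof}

\section{Example}\label{sec:ex}

We take the layout of \cite{peng}. The four bases are at $(0,0)$, $(5,0)$, $(5,3)$ and $(0,3)$, each manipulator has total length $3$, and the desired shape is a square of side $0.4$. Opposite bases are $\sqrt{34}$ apart. In every reachable placement of the square, each end-effector therefore has radius
\begin{equation}\label{eq:rad}
r\ge\sqrt{34}-3-0.4\sqrt2>2.26>\sqrt5.
\end{equation}

\emph{Case 1: two links of length $1.5$.} This is the setting of \cite{peng}, and \eqref{eq:far} holds. If just one PA manipulator has nonzero momentum, however small, then no controller attains the square.

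\emph{Case 2: three equal uniform links of length $1$.} Let all four manipulators be PAA. We show that every $r\in[\sqrt5,3)$ is admissible. Normalize the link masses to one, and put
\[
\alpha:=\frac{\theta_1+\theta_2}2-\theta_3,\qquad\varphi:=\frac{\theta_1-\theta_2}2\in\Big[-\frac\pi2,\frac\pi2\Big].
\]
With $\varrho:=\cos\varphi$, equations \eqref{eq:Delta} and \eqref{eq:kappa} give
\begin{align*}
r^2&=1+4\varrho^2+4\varrho\cos\alpha,\\
3\Delta&=\big[(2+12\varrho^2)\cos\alpha+\varrho\big]\sin\varphi-3\varrho\sin\alpha,\\
3(\Delta-\kappa)&=4\varrho\,(3\varrho\cos\alpha+1)\sin\varphi.
\end{align*}
For $5\le r^2<9$, we have $\varrho>0$ and $\varrho\cos\alpha\ge\sin^2\varphi$. If $\Delta=0$, then $\sin\varphi\ne0$, since otherwise $\sin\alpha=0$ and $r=3$. The last equation then gives $\kappa\neq0$.

Moreover, $\sin\alpha$ has the sign of $\sin\varphi$, so by symmetry we may take $\alpha,\varphi\in(0,\pi/2)$. There $\varphi$ is a regular parameter of the self-motion. With $\ell:=r^2-1\ge4$, we have $\cos\alpha=\ell/(4\varrho)-\varrho$ and
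\[
\frac{3\Delta}{\varrho}=\frac{\sin\varphi}4\Big[\frac{2\ell}{\varrho^2}+12\ell-4-48\varrho^2\Big]-3\sin\alpha.
\]
The bracket is positive and increasing in $\varphi$, while $\sin\alpha$ is decreasing. So the right-hand side has positive derivative, and $Z\Delta\neq0$.

By \eqref{eq:rad}, every placement of the square in which no manipulator is fully stretched is admissible. Theorem~\ref{th:conv} shows that the square is attained exactly, whatever the four momenta. These placements also lie in the annulus \eqref{eq:outer}, which here is $1<r<3$. By Theorem~\ref{th:lower}, a manipulator with nonzero momentum must keep vibrating there, and the powers of $\eps$ in \eqref{eq:exact} cannot be improved.

\section{Conclusion}\label{sec:con}

We have treated end-effector formation control with passive first joints and nonzero angular momenta. One two-link manipulator can prevent the formation. Any number of three-link manipulators attain it exactly by sharing one explicit vibration, away from the exceptional circles, at speeds whose order is optimal in the outer annulus. The analysis assumes exact models and does not cover friction, joint limits or motions that cross an exceptional circle. These cases, and the extension to spatial manipulators, remain open.

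\begin{thebibliography}{99}

\bibitem{wu} H.~Wu, B.~Jayawardhana, H.~Garcia de Marina, and D.~Xu, ``Distributed formation control for manipulator end-effectors,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023; arXiv:2107.04141.

\bibitem{peng} Z.~Peng, B.~Jayawardhana, and X.~Xin, ``Distributed formation control of end-effector of mixed planar fully- and under-actuated manipulators,'' arXiv:2309.07968, 2023.

\bibitem{oriolo} G.~Oriolo and Y.~Nakamura, ``Control of mechanical systems with second-order nonholonomic constraints: Underactuated manipulators,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1991.

\bibitem{peng2} Z.~Peng, B.~Jayawardhana, and X.~Xin, ``Distributed end-effector formation control for mixed fully- and under-actuated manipulators with flexible joints,'' arXiv:2310.01101, 2023.

\bibitem{umetani} Y.~Umetani and K.~Yoshida, ``Resolved motion rate control of space manipulators with generalized Jacobian matrix,'' \emph{IEEE Trans. Robot. Autom.}, vol.~5, no.~3, 1989.

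\bibitem{papa} E.~Papadopoulos and S.~Dubowsky, ``Dynamic singularities in free-floating space manipulators,'' \emph{ASME J. Dyn. Syst. Meas. Control}, vol.~115, no.~1, 1993.

\bibitem{nanos} K.~Nanos and E.~Papadopoulos, ``On the use of free-floating space robots in the presence of angular momentum,'' \emph{Intell. Service Robot.}, vol.~4, no.~1, 2011.

\bibitem{rousso} P.~Rousso and R.~Chhabra, ``Singularity-robust full-pose workspace control of space manipulators with non-zero momentum,'' \emph{Acta Astronautica}, 2023.

\bibitem{vafa} Z.~Vafa and S.~Dubowsky, ``On the dynamics of space manipulators using the virtual manipulator, with applications to path planning,'' \emph{J. Astronaut. Sci.}, vol.~38, no.~4, 1990.

\bibitem{nakamura} Y.~Nakamura and T.~Suzuki, ``Planning spiral motions of nonholonomic free-flying space robots,'' \emph{J. Spacecraft Rockets}, vol.~34, no.~1, 1997.

\bibitem{meerkov} S.~M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~4, 1980.

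\bibitem{abs} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev, ``Ensemble controllability by Lie algebraic methods,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~22, 2016; arXiv:1603.07133.

\bibitem{jean} F.~Jean, ``Complexity of nonholonomic motion planning,'' \emph{Int. J. Control}, vol.~74, no.~8, 2001.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{oh} K.-K. Oh and H.-S. Ahn, ``Distance-based undirected formations of single-integrator and double-integrator modeled agents in $n$-dimensional space,'' \emph{Int. J. Robust Nonlinear Control}, vol.~24, 2014.

\bibitem{kolm} I.~Kolmanovsky, N.~H. McClamroch, and V.~T. Coppola, ``New results on control of multibody systems which conserve angular momentum,'' \emph{J. Dyn. Control Syst.}, vol.~1, no.~4, 1995.

\end{thebibliography}

\end{document}
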